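# The Chebyshev–Markov–Stieltjes Separation Theorem for rational Krylov subspaces with several poles: an exact criterion and a threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

For a rational Krylov subspace with one repeated pole, the weights of the associated Gaussian quadrature formula bound the spectral distribution of the starting vector, wherever the spectrum of the Hermitian matrix lies. We study how far this extends to several poles, again without restricting the location of the spectrum. The separation inequality for $\ell$ consecutive nodes holds for all matrices and vectors if and only if a binary form built from the poles has nonnegative directional derivatives of order $2\ell-2$. For two neighboring nodes we find the best constant for every choice of poles.

These results lead to the threshold $1/\sqrt2$ for the pseudo-hyperbolic diameter $\delta$ of the poles. If $\delta\le 1/\sqrt2$, the two-node inequality holds in every subspace dimension $m$. If $\delta\le\delta_0<1/\sqrt2$ and $m\ge m_0(\delta_0)$, the whole separation theorem holds, in its form with a constant shift. For two poles of equal multiplicity at distance $\delta\in(1/\sqrt2,1)$, the two-node inequality fails, and its best constant is $(4\delta^2(1-\delta^2))^{-(m-1)/2}$.

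*Keywords: Chebyshev–Markov–Stieltjes inequalities, rational Gaussian quadrature, rational Krylov subspaces, binary forms*

*2020 MSC: 15A42, 41A20, 42C05, 65D32*

## 1 Introduction and historical context

A Hermitian matrix $A\in\mathbb C^{n\times n}$ and a vector $u\in\mathbb C^n$ define a spectral distribution $\mu_n$ on the real axis. A rational Krylov subspace of dimension $m$ replaces $\mu_n$ by a quadrature formula with nodes $\theta_1<\dots<\theta_m$ and weights $|c_1|^2,\dots,|c_m|^2$. We ask for which poles these weights always bound $\mu_n$.

### 1.1 Historical context and previous works

For polynomial Krylov subspaces, such bounds follow from the Separation Theorem of Chebyshev–Markov–Stieltjes (CMS Theorem), see [Sze75, Section 3.41]. Jawecki [Ja22] treats three rational cases.

- For a single real pole, which may lie between eigenvalues, the CMS inequalities hold up to a constant shift [Ja22, Theorem 4.11 and Proposition 4.13].
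- For a single nonreal pole, majorants of Golinskii [Go02] give
$$\mu_n([\theta_k,\theta_{k+1}])\le |c_k|^2+|c_{k+1}|^2, \tag{1.1}$$
and the same bound for the arc from $\theta_m$ through $\infty$ to $\theta_1$ [Ja22, Proposition 4.19].
- For an extended Krylov subspace whose finite pole lies to the left of the spectrum, separation follows from work of Li [Li98], see [Ja22, Proposition 4.22].

Classical extensions of the CMS Theorem include Possé's inequalities for weight functions with nonnegative derivatives, see [LV16, Section 2.1], and the Markov–Krein theory of Chebyshev systems on an interval [KS66]. Their hypotheses refer to an interval containing the support. The first two results above need no such interval, and we keep this feature.

Our criterion involves cones of binary forms which are dual to cones studied by Reznick [Re10]. The simplest is the cone of convex forms. Zhao [Zh11] and Lin and Sinnamon [LS11] determined when a product of two positive definite quadratic forms is convex. For two factors, our number $\delta=1/\sqrt2$ is their threshold $(1+\delta)/(1-\delta)=3+2\sqrt2$ for the Kantorovich function.

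For derivatives of higher order we use the saddle point method, following the work on coefficients of high powers in [DA03, BE15, MS20]. In our situation the factors vary, odd coefficients may be negative, and two real saddle points compete. The main step is a potential inequality on a circle through both saddle points (Lemmas C.1 and C.2).

### 1.2 Applications

Estimates of $\mu_n$ are used for polynomial preconditioning [FF94] and for selecting shifts in eigenvalue computations [ZTK19]. When the separation theorem holds, with or without a constant shift, it gives the computable bounds
$$\sum_{j<i<k}|c_i|^2\le\mu_n((\theta_j,\theta_k))\le\mu_n([\theta_j,\theta_k])\le\sum_{j\le i\le k}|c_i|^2,\qquad j<k .$$
Our results decide from the poles alone whether this theorem holds for every $A$ and $u$.

### 1.3 Main contributions and overview

The pseudo-hyperbolic distance of two points in the upper half-plane is $|s-s'|/|s-\overline{s'}|$. Conjugate poles are identified. To our knowledge, the following results are new.

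- Theorem 3.1 gives a necessary and sufficient condition on the poles for the separation inequality on any given number of consecutive nodes.
- Theorem 3.4 gives the best constant in (1.1) for arbitrary poles, with the arc through $\infty$ included.
- Theorem 3.5 shows that (1.1) holds for any number of poles of diameter at most $1/\sqrt2$. For each fixed smaller bound on the diameter, the whole shifted separation theorem holds for all large $m$. The number $1/\sqrt2$ cannot be increased in either statement: beyond it, two poles of equal multiplicity make the best constant grow exponentially with $m$.
- If a real or infinite pole is combined with any different pole, no finite constant in (1.1) works for all matrices.

We do not prove the whole separation theorem for diameter exactly $1/\sqrt2$ or for small $m\ge5$, and our bound for "large $m$" is not explicit.

Section 2 fixes the notation. Section 3 states the theorems and derives them from three auxiliary propositions, which are proved in the appendices. Section 4 gives two small examples.

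## 2 Rational Krylov subspaces and binary forms

We use the setting of [Ja22] with the Euclidean inner product. Let $A$ have eigenvalues $\lambda_1<\dots<\lambda_n$, and let $w_j\ne0$ be the coefficients of $u$ in an orthonormal eigenbasis. The measure $\mu_n$ has mass $|w_j|^2$ at $\lambda_j$.

Fix $m\ge3$, put $d=m-1$, and choose poles $s_1,\dots,s_d\in\mathbb C\cup\{\infty\}$. With $q(\lambda)=\prod_{s_j\neq\infty}(\lambda-s_j)$, the rational Krylov subspace is
$$\mathcal Q_m(A,u)=\{p(A)q(A)^{-1}u:\ p\in\Pi_d\},$$
where $\Pi_d$ denotes the polynomials of degree at most $d$.

The *nodes* $\theta_1<\dots<\theta_m$ are the eigenvalues of the compression $A_m$ of $A$ to this subspace. Let $c_j$ be the coefficients of $u$ in an orthonormal eigenbasis of $A_m$, and let $\mu_m$ have mass $|c_j|^2$ at $\theta_j$.

We call $(A,u)$ *admissible* if $n>m$ and no eigenvalue of $A$ or $A_m$ is a pole. In this case [Ja22, Corollary 4.4] gives
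$$\int r\,\mathrm d\mu_n=\int r\,\mathrm d\mu_m,\qquad r\in\Pi_{2d}/|q|^2. \tag{2.1}$$

**The form of the denominator.** We identify the circle $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$ with the lines through the origin of $\mathbb R^2$, and write $[a]=a_1/a_2$. Define
$$Q(x,y)=y^{2d}|q(x/y)|^2=\prod_{s_j\ne\infty}|x-s_jy|^2\prod_{s_j=\infty}y^2 .$$
The functions in (2.1) are the quotients of binary forms of degree $2d$ by $Q$. A linear change of $(x,y)$ acts on nodes, eigenvalues and poles as a real Möbius transformation, and it preserves (2.1).

**Separation inequalities.** An *$\ell$-arc* is a closed arc of $\widehat{\mathbb R}$ whose endpoints are nodes and which contains exactly $\ell$ nodes. A $1$-arc is a single node. For given poles we consider the statement
$$\mu_n(R)\le\mu_m(R)\quad\text{for every admissible }(A,u)\text{ and every }\ell\text{-arc }R. \tag{$S_\ell$}$$

Thus $(S_2)$ is (1.1), including the arc through $\infty$. Both measures have the same total mass. Hence $(S_m)$ always holds, and $(S_{m-1})$ says that $|c_k|^2$ is at most the $\mu_n$-measure of the open arc around $\theta_k$ between its two neighbors. Statement $(S_1)$ also always holds, by (2.1) with $r=\prod_{j\ne k}(\lambda-\theta_j)^2/|q|^2$.

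We say that $q$ has the *CMS property* if $(S_\ell)$ holds for every $\ell$. This is the shifted separation theorem of [Ja22, Proposition 4.13], with weak inequalities and an unspecified shift.

To see this, let $\alpha_n,\alpha_m$ be the distribution functions of $\mu_n,\mu_m$, and put $F=\alpha_n-\alpha_m$. For the arc $R$ from $\theta_j$ to $\theta_k$ in the increasing direction, we have $\mu_n(R)-\mu_m(R)=F(\theta_k)-F(\theta_j-)$. So all the arc inequalities hold exactly when some $\gamma\in\mathbb R$ satisfies $F(\theta_k)\le\gamma\le F(\theta_k-)$ for all $k$. In particular,
$$\alpha_n(\theta_k)\le|c_1|^2+\dots+|c_k|^2+\gamma\le\alpha_n(\theta_{k+1}-),\qquad k=1,\dots,m-1 .$$

**The diameter of the poles.** Conjugating a pole does not change $Q$, so we represent nonreal poles in the upper half-plane. For two such poles put
$$\delta(s,s')=\frac{|s-s'|}{|s-\overline{s'}|}.$$
If $s$ or $s'$ lies in $\widehat{\mathbb R}$, put $\delta(s,s')=0$ for $s=s'$ and $\delta(s,s')=1$ otherwise. The diameter $\delta(q)=\max_{i,j}\delta(s_i,s_j)$ is invariant under real Möbius transformations. For nonreal poles and $0<\delta_0<1$,
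$$\delta(s,s')\le\delta_0\iff|s-s'|^2\le4\vartheta^2\operatorname{Im}s\,\operatorname{Im}s',\qquad\vartheta^2=\frac{\delta_0^2}{1-\delta_0^2}. \tag{2.2}$$
The value $\delta_0=1/\sqrt2$ corresponds to $\vartheta=1$.

## 3 The CMS Theorem for rational Krylov subspaces with several poles

### 3.1 The criterion for arbitrary poles

We write $[t^j]f$ for the coefficient of $t^j$ in $f$.

**Theorem 3.1.** *Let the poles be arbitrary and let $2\le\ell\le m-1$. Then $(S_\ell)$ holds if and only if*
$$[t^{2\ell-2}]\,Q(a+tb)\ge0\qquad\text{for all }a,b\in\mathbb R^2. \tag{3.1}$$
*If (3.1) fails, there is a counterexample with $n=m+1$.*

In particular, $(S_2)$ holds exactly when $Q$ is convex. Exchanging $a$ and $b$ shows that $(S_\ell)$ and $(S_{m+1-\ell})$ are equivalent.

The proof uses a family of examples and a majorant. They are constructed in Appendices A and B.

**Proposition 3.2.** *Let $a,b$ be a basis of $\mathbb R^2$. Let $t_1<\dots<t_{2m}$ be such that each $z_i=[a+t_ib]$ is finite and not a pole, and put*
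$$W_i=\frac{Q(a+t_ib)}{\prod_{j\ne i}|t_i-t_j|}.$$
*There is a sequence of admissible pairs with $n=m+1$ and nodes $z_1,z_3,\dots,z_{2m-1}$ such that $\mu_m(\{z_i\})\to W_i$ for odd $i$ and $\mu_n(\{z_i\})\to W_i$ for even $i$.*

**Proposition 3.3.** *Let $m$ distinct nodes be given, none of them a pole. Let $R$ be an $\ell$-arc with $2\le\ell\le m-1$, and assume (3.1). Then some $r\in\Pi_{2d}/|q|^2$ satisfies $r\ge\mathbf 1_R$ on $\widehat{\mathbb R}$ away from the poles, with equality at every node.*

*Proof of Theorem 3.1.* If (3.1) holds, Proposition 3.3 and (2.1) give
$$\mu_n(R)\le\int r\,\mathrm d\mu_n=\int r\,\mathrm d\mu_m=\mu_m(R).$$

Conversely, suppose the inequality in $(S_\ell)$ holds whenever $n=m+1$. In Proposition 3.2, the set $\{[a+tb]:t_1\le t\le t_{2\ell-1}\}$ is an $\ell$-arc. Hence
$$\sum_{i=1}^{2\ell-1}(-1)^{i-1}W_i\ge0 .$$
Multiply by $t_{2\ell}\cdots t_{2m}$ and let these parameters tend to $+\infty$. The limit is the divided difference of $t\mapsto Q(a+tb)$ at $t_1,\dots,t_{2\ell-1}$. Now let $t_1,\dots,t_{2\ell-1}\to0$, avoiding the finitely many excluded values. This proves (3.1) for every basis $a,b$, and by continuity for all $a,b$. ∎

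### 3.2 The best constant for neighboring nodes

Let $C(q)\in[1,\infty]$ be the supremum of $Q$ on the chords of the curve $Q=1$:
$$C(q)=\sup\{Q((1-t)a+tb):\ Q(a)=Q(b)=1,\ 0\le t\le1\}.$$
This number is unchanged by invertible linear substitutions and by positive scaling of $Q$.

**Theorem 3.4.** *For arbitrary poles, the supremum of $\mu_n(R)/\mu_m(R)$ over all admissible pairs and all $2$-arcs $R$ equals $C(q)$. The supremum over pairs with $n=m+1$ is the same.*

*Proof.* For the upper bound, assume $C(q)<\infty$. Represent the endpoints of $R$ by vectors $a,b$ with $Q(a)=Q(b)=1$. Choose their signs so that $R=\{[xa+yb]:x,y\ge0,\ x+y=1\}$.

In the coordinates $(x,y)$, the other $d-1$ nodes are the zeros of forms $x+\kappa_iy$ with $\kappa_i>0$. Choose $\kappa_d>0$ such that $\kappa_1\cdots\kappa_d=1$, and put
$$r=\frac{\prod_{i=1}^d(x+\kappa_iy)^2}{Q(xa+yb)} .$$
Then $r$ is nonnegative, equals $1$ at the endpoints of $R$, and vanishes at the other nodes.

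The inequality of arithmetic and geometric means, applied to each coefficient, gives $\prod_i(x+\kappa_iy)\ge(x+y)^d$ for $x,y\ge0$. So $r\ge1/C(q)$ on $R$, and (2.1) yields $\mu_n(R)\le C(q)\mu_m(R)$.

For the lower bound, let $Q(a)=Q(b)=1$ and $0<t<1$. By continuity we may assume that $a,b$ are independent, and that $[a]$, $[b]$ and $[(1-t)a+tb]$ are finite and not poles. Apply Proposition 3.2 to the basis $a,\,b-a$ with $(t_1,t_2,t_3)=(0,t,1)$. As $t_4,\dots,t_{2m}\to\infty$,
$$\frac{W_2}{W_1+W_3}\longrightarrow\frac{Q((1-t)a+tb)/(t(1-t))}{1/t+1/(1-t)}=Q((1-t)a+tb).\qquad∎$$

### 3.3 The threshold for the diameter of the poles

**Theorem 3.5.**

1. *If $\delta(q)\le1/\sqrt2$, then $(S_2)$ and $(S_{m-1})$ hold, for every $m\ge3$.*
2. *For each $\delta_0<1/\sqrt2$ there is an $m_0$ such that every $q$ with $\delta(q)\le\delta_0$ and $m\ge m_0$ has the CMS property.*
3. *Let $m$ be odd, and take two poles at distance $\delta\in(1/\sqrt2,1)$, each of multiplicity $(m-1)/2$. Then*
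$$C(q)=\big(4\delta^2(1-\delta^2)\big)^{-(m-1)/2}>1 .$$
4. *If a pole lies in $\widehat{\mathbb R}$ and the poles do not all coincide, then $C(q)=\infty$.*

Parts 1 and 2 rest on the following proposition, proved in Appendix C.

**Proposition 3.6.** *Let $0<\vartheta\le1$, and let $\sigma_1,\dots,\sigma_d$ be points of the open upper half-plane with*
$$|\sigma_i-\sigma_j|^2\le4\vartheta^2\operatorname{Im}\sigma_i\,\operatorname{Im}\sigma_j\qquad\text{for all }i,j. \tag{3.2}$$
*Put $P(t)=\prod_j(1+\sigma_jt)(1+\overline{\sigma_j}t)$.*

*(a) We have $[t^2]P\ge0$.*

*(b) If $\vartheta<1$ and $d\ge d_0(\vartheta)$, then $[t^{2k}]P>0$ for $k=0,\dots,d$.*

*Proof of Theorem 3.5.* **Parts 1 and 2.** We verify (3.1). If one pole lies in $\widehat{\mathbb R}$, then all poles coincide. So $Q$ is an even power of a real linear form, and (3.1) holds for every $\ell$.

Otherwise, for any basis $a,b$ we have $Q(a+tb)=Q(a)P(t)$ with
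$$\sigma_j=\frac{b_1-s_jb_2}{a_1-s_ja_2}.$$
These points are the images of the poles under a real Möbius transformation. After conjugating all of them if necessary, they satisfy (3.2) by (2.2). Both assertions follow from Proposition 3.6, Theorem 3.1, and the equivalence of $(S_2)$ and $(S_{m-1})$.

**Part 3.** A real Möbius transformation moves the poles to $\pm\delta+\mathrm i\sqrt{1-\delta^2}$. Then $Q=G^{d/2}$, where
$$G=x^4-2\rho x^2y^2+y^4=(1-\rho^2)x^4+(y^2-\rho x^2)^2,\qquad\rho=2\delta^2-1\in(0,1).$$
We have $G(\pm\sqrt\rho,1)=1-\rho^2$ and $G(0,1)=1$. Therefore $C(q)\ge(1-\rho^2)^{-d/2}$.

For the reverse inequality, define
$$\widetilde G=\begin{cases}(1-\rho^2)x^4,&y^2\le\rho x^2,\\ (1-\rho^2)y^4,&x^2\le\rho y^2,\\ G,&\text{otherwise.}\end{cases}$$
This function is continuously differentiable, and $\widetilde G\le G\le\widetilde G/(1-\rho^2)$.

In the third region we have $\rho(x^4+y^4)\le(1+\rho^2)x^2y^2$. There the Hessian of $G$ has positive trace and determinant
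$$48\big((3-\rho^2)x^2y^2-\rho(x^4+y^4)\big)\ge0 .$$
So $\widetilde G$ is convex, and $G\le1/(1-\rho^2)$ on every chord of $G=1$. Since $1-\rho^2=4\delta^2(1-\delta^2)$, part 3 follows.

**Part 4.** In suitable coordinates $Q=y^{2k}G(x,y)$, where $1\le k<d$ and $G$ is a form with $G(1,0)>0$. Then $Q(x,0)=0$, while $Q(x,y)\to\infty$ as $x\to\infty$, locally uniformly for $y\ne0$. Hence the curve $Q=1$ contains points $b$ with $b_1\to\infty$ and $b_2\to0$. Any fixed point $a$ of this curve has $a_2\ne0$, so $Q((a+b)/2)\to\infty$. ∎

**Corollary 3.7.** *For any set $S$ of poles, the following are equivalent:*

- *$\delta(s,s')\le1/\sqrt2$ for all $s,s'\in S$;*
- *$(S_2)$ holds for all $m$ and all choices of poles from $S$, with repetitions allowed;*
- *for all these choices, $(S_2)$ holds up to a factor depending only on $S$.*

*Proof.* Combine Theorem 3.4 with parts 1, 3 and 4 of Theorem 3.5. ∎

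**Remark 3.8.** Our proofs of the separation inequalities use only (2.1). They therefore also apply to the rational Gauss–Radau formulae given by the qor-Krylov representation of [Ja22], provided no node is a pole. Part 4 shows that the restriction on the spectrum in the extended Krylov case cannot simply be dropped.

**Remark 3.9.** The constant $C(q)$ measures failure relative to the two adjacent weights. In the examples approaching it, these weights can be very small compared with $\|u\|^2$.

**Remark 3.10.** For $m\le4$, part 1 already gives the CMS property. We do not know whether $\delta(q)\le1/\sqrt2$ implies this property for every $m$.

## 4 Illustrations

**A counterexample with $n=4$.** Take $m=3$ and the poles $\pm2+\mathrm i$. Then $|q|^2=\lambda^4-6\lambda^2+25$ and $\delta^2=4/5$. Let $\pi$ be the monic polynomial with zeros $-20,-2,0,2,20,30,40$, and put
$$A=\operatorname{diag}(-20,0,20,40),\qquad|w_j|^2=\frac{|q(\lambda_j)|^2}{|\pi'(\lambda_j)|}.$$
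By Appendix A, the nodes are $-2,2,30$, and their weights are given by the same formula. Thus
$$\frac{\mu_n([-2,2])}{|c_1|^2+|c_2|^2}=\frac{25/1920000}{\frac{17}{3168}\left(\frac1{1344}+\frac1{1064}\right)}\approx1.44 .$$
The best constant for these poles is $C(q)=25/16$.

**The two-node inequality does not imply the CMS property.** Take $m=5$ and four nonreal poles whose form is proportional to the positive definite form
$$Q=(x^2+y^2)^4-\tfrac1{10}\operatorname{Re}(x+\mathrm iy)^8 .$$
In polar coordinates $Q=r^8f(\phi)$, with $f=1-\frac1{10}\cos8\phi$. The function $g=f^{1/8}$ satisfies
$$g+g''=gf^{-2}(0.93+0.6\cos8\phi)>0 .$$
So $Q^{1/8}$ is a norm and $Q$ is convex, which gives $(S_2)$ and $(S_4)$. However, the coefficient of $x^4y^4$ is $6-7=-1$, so $(S_3)$ fails.

## Appendix A. Krylov subspaces with prescribed nodes

*Proof of Proposition 3.2.* We obtain the weights from two interlacing sets, as is customary for inverse eigenvalue problems, cf. [dBG78].

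The points $z_1,\dots,z_{2m}$ are in cyclic order, so odd and even indices alternate along $\mathbb R$. Exactly one of the two extreme points has an odd index. Add a point $z_0$ beyond it, with $|z_0|$ large, and put $\pi(\lambda)=\prod_{i=0}^{2m}(\lambda-z_i)$.

The number $\pi'(z_i)$ is positive for even $i$ and negative for odd $i$. Moreover, $\sum_ip(z_i)/\pi'(z_i)=0$ for $p\in\Pi_{2m-1}$, because this sum is a divided difference of order $2m$. With $\widetilde W_i=|q(z_i)|^2/|\pi'(z_i)|$, we obtain
$$\sum_{i\text{ even}}\widetilde W_i\,r(z_i)=\sum_{i\text{ odd}}\widetilde W_i\,r(z_i),\qquad r\in\Pi_{2m-1}/|q|^2. \tag{A.1}$$

Let $A=\operatorname{diag}(z_i)_{i\text{ even}}$ and $u=(\widetilde W_i^{1/2})_{i\text{ even}}$. Apply (A.1) to $\bar fg$ and $\lambda\bar fg$ for $f,g\in\Pi_d/q$. This shows that
$$f(A)u\longmapsto\big(\widetilde W_i^{1/2}f(z_i)\big)_{i\text{ odd}}$$
is a unitary map from $\mathcal Q_m(A,u)$ onto $\mathbb C^m$ which carries $A_m$ to $\operatorname{diag}(z_i)_{i\text{ odd}}$. Taking $f=1$ shows that the quadrature weights are the $\widetilde W_i$ with odd $i$.

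As $|z_0|\to\infty$, for $i\ge1$ we have
$$|z_0|\,\widetilde W_i\longrightarrow\frac{|q(z_i)|^2}{\prod_{j\ge1,\ j\ne i}|z_i-z_j|}.$$
If $y_i$ is the second coordinate of $a+t_ib$, then
$$|q(z_i)|^2=\frac{Q(a+t_ib)}{y_i^{2d}},\qquad|z_i-z_j|=\frac{|\det(a,b)|\,|t_i-t_j|}{|y_iy_j|}.$$
So the limit is $W_i$ times a positive factor independent of $i$. Rescaling $u$ completes the proof. ∎

## Appendix B. Majorants for the CMS Theorem

*Proof of Proposition 3.3.* The statement is invariant under linear changes of $(x,y)$. We may thus assume that all nodes are finite and, after relabeling, that $R=[\theta_1,\theta_\ell]$ contains $\theta_1,\dots,\theta_\ell$. Write $Q(z)=Q(z,1)$ for the dehomogenized polynomial, and put
$$\omega_1(z)=(z-\theta_1)(z-\theta_\ell)\prod_{1<j<\ell}(z-\theta_j)^2,\qquad\omega_2(z)=\prod_{j>\ell}(z-\theta_j)^2,\qquad\omega=\omega_1\omega_2 .$$
Then $\deg\omega=2d$. Split $Q/\omega=H_1+H_2$, where $H_1$ is the sum of the principal parts at $\theta_1,\dots,\theta_\ell$. We claim that
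$$H_2(x)+H_1(y)\ge0\qquad\text{for }x\in R,\ y\in\mathbb R\setminus R. \tag{B.1}$$

Put $B(z)=\omega_2(z)(z-y)/(x-y)$. This polynomial has degree $p=2m-2\ell+1$, has only real zeros, and is positive on $R$. For a contour closely surrounding $R$, Cauchy's formula gives
$$H_2(x)+H_1(y)=\frac1{2\pi\mathrm i}\oint\frac{Q(z)}{\omega(z)}\Big(\frac1{z-x}-\frac1{z-y}\Big)\mathrm dz=\frac1{2\pi\mathrm i}\oint\frac{Q(z)/B(z)}{(z-x)\,\omega_1(z)}\,\mathrm dz .$$
The last expression is a divided difference of $Q/B$ at $2\ell-1$ points of $R$. By the mean value theorem for divided differences, there is a $\xi\in R$ for which it equals
$$\frac{(Q/B)^{(2\ell-2)}(\xi)}{(2\ell-2)!}=\frac1{2\pi\mathrm i}\oint_{|z-\xi|=\varepsilon}\frac{Q(z)\,\mathrm dz}{B(z)(z-\xi)^{2\ell-1}}=\frac1{2\pi\mathrm i}\oint_{|t|=1/\varepsilon}\frac{\widetilde Q(t)}{\widetilde B(t)}\,\mathrm dt .$$
Here we substituted $z=\xi+1/t$ and set
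$$\widetilde Q(t)=Q(t\xi+1,t),\qquad\widetilde B(t)=t^pB(\xi+1/t).$$

The polynomial $\widetilde B$ has $p$ real zeros and leading coefficient $B(\xi)>0$. So the last integral is $B(\xi)^{-1}$ times a divided difference of $\widetilde Q$. A second use of the mean value theorem gives a $\tau\in\mathbb R$ with
$$H_2(x)+H_1(y)=\frac{\widetilde Q^{(p-1)}(\tau)}{(p-1)!\,B(\xi)}=\frac{[t^{2\ell-2}]\,Q(a+tb)}{B(\xi)},$$
where $a=(\xi,1)$ and $b=\tau a+(1,0)$. The second equality uses homogeneity and $2d-(p-1)=2\ell-2$. Now (B.1) follows from (3.1).

Let $h_0=\min_RH_2$, and define
$$r=\frac{\omega\,(H_1+h_0)}{Q}=1-\frac{\omega\,(H_2-h_0)}{Q}.$$
The numerator $\omega(H_1+h_0)$ belongs to $\Pi_{2d}$.

Outside $R$ we have $\omega\ge0$. By (B.1), the first expression gives $r\ge0$ there, with equality at the nodes. This extends to $\infty$ by continuity, unless $\infty$ is a pole. On $R$ we have $\omega\le0$, so the second expression gives $r\ge1$, again with equality at the nodes. ∎

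## Appendix C. Positivity of the even coefficients

We first prove three lemmas. The notation in each is local to it.

**Lemma C.1.** *Put $D(\eta,\eta')=\eta\eta'-\frac14(\eta-\eta')^2$. Let $E\subset\mathbb R\times(0,1)$ be compact, and suppose that*
$$\sinh^2\frac{v-v'}2\le D(\eta,\eta')\qquad\text{for all }(v,\eta),(v',\eta')\in E .$$
*Then every probability measure $\nu$ on $E$ satisfies*
$$\int\log(\cosh^2v-\eta^2)\,\mathrm d\nu\le2\log\cosh\Big(\int v\,\mathrm d\nu\Big).$$

*Proof.* **Reduction to two points.** Let $T_{v_0}$ be the tangent to the convex function $2\log\cosh$ at $v_0$. Fix a compact interval $J$ containing the first coordinates of all points of $E$. For $(v,\eta)\in E$ put
$$I(v,\eta)=\{v_0\in J:\ T_{v_0}(v)\ge\log(\cosh^2v-\eta^2)\}.$$
Since $\partial_{v_0}T_{v_0}(v)=2(v-v_0)/\cosh^2v_0$, this is a compact interval containing $v$. If these intervals have a common point, integrating the defining inequality proves the lemma.

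Otherwise two of them are disjoint. Choose $v_0$ strictly between them, and write the corresponding points as $(v_0+\xi_1,\eta_1)$ and $(v_0-\xi_2,\eta_2)$, with $\xi_1,\xi_2>0$. After a reflection $v\mapsto-v$ we may assume $\tau=\tanh v_0\ge0$. The hypothesis gives
$$D(\eta_1,\eta_2)\ge\sinh^2\frac{\xi_1+\xi_2}2\ge\sinh\xi_1\sinh\xi_2=:\Sigma. \tag{C.1}$$
We shall contradict (C.1).

**Upper bounds for $\eta_1,\eta_2$.** For $\xi>0$ and $|\beta|<1$ put
$$G(\xi,\beta)=\frac{\cosh2\xi+\beta\sinh2\xi-\mathrm e^{2\beta\xi}}{1-\beta^2}=\int_0^{2\xi}\mathrm e^{\beta t}\sinh(2\xi-t)\,\mathrm dt .$$
That $v_0$ is not in the first interval means
$$\eta_1^2<\cosh^2(v_0+\xi_1)-\mathrm e^{2\tau\xi_1}\cosh^2v_0=G(\xi_1,\tau)-\sinh^2\xi_1 .$$
In the same way, $\eta_2^2<G(\xi_2,-\tau)-\sinh^2\xi_2$.

Integration by parts gives
$$G(\xi,\beta)=2\sinh^2\xi+\int_0^{2\xi}\tanh(\xi-t/2)\;\beta\mathrm e^{\beta t}\;\sinh(2\xi-t)\,\mathrm dt .$$
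The first factor of the integrand decreases in $t$, and the second is nondecreasing. Chebyshev's integral inequality with the weight $\sinh(2\xi-t)$ bounds the integral by $\beta\kappa(\xi)G(\xi,\beta)$, where
$$\kappa(\xi)=\frac{\sinh2\xi-2\xi}{2\sinh^2\xi}=\int_0^1\frac{2y^2\sinh\xi}{\sqrt{1+y^2\sinh^2\xi}}\,\mathrm dy .$$
The last formula shows that $0<\kappa<1$, that $\kappa$ increases, and that $\kappa(\xi)/\sinh\xi$ decreases.

It follows that $G(\xi,\beta)\le2\sinh^2\xi/(1-\beta\kappa(\xi))$. With $k_i=\tau\kappa(\xi_i)$ and $K_i=\operatorname{artanh}k_i$, we obtain
$$\eta_1<\Psi_1:=\mathrm e^{K_1}\sinh\xi_1,\qquad\eta_2<\Psi_2:=\mathrm e^{-K_2}\sinh\xi_2. \tag{C.2}$$

**Bounds for the parameters.** From $\Sigma\le\eta_1\eta_2<\Sigma\mathrm e^{K_1-K_2}$ we get $K_1>K_2$, hence $\xi_1>\xi_2$. Put $\varrho=\sinh\xi_2/\sinh\xi_1<1$. The monotonicity of $\kappa/\sinh$ gives $k_2\ge\varrho k_1$.

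Since $D(\eta_1,\eta_2)=2\eta_2^2-\frac14(\eta_1-3\eta_2)^2$, we also have $\Sigma<2\Psi_2^2$, that is, $\mathrm e^{2K_2}<2\varrho$. Therefore
$$\varrho>\frac12,\qquad k_2<\frac{2\varrho-1}{2\varrho+1}\le\frac\varrho3,\qquad k_1<\frac13,\qquad\mathrm e^{2K_1}<2 .$$
These bounds give
$$1<\Psi_1/\Psi_2=\varrho^{-1}\mathrm e^{K_1+K_2}<2\sqrt2<3 .$$

**The contradiction.** The polar form of $D$ at the vectors $(\eta_1,\eta_2)$ and $(\Psi_1,\Psi_2)$ is
$$D_*=\tfrac14\big(\eta_1(3\Psi_2-\Psi_1)+\eta_2(3\Psi_1-\Psi_2)\big).$$
The coefficients of $\eta_1$ and $\eta_2$ are positive, so (C.2) gives $0<D_*<D(\Psi_1,\Psi_2)$. As $D$ is an indefinite binary quadratic form, $D(\eta_1,\eta_2)D(\Psi_1,\Psi_2)\le D_*^2$. Hence
$$D(\eta_1,\eta_2)<D(\Psi_1,\Psi_2).$$

Put $L=-\log\varrho$ and $\Lambda=\frac12(L+K_1+K_2)$, so that $\Psi_1/\Psi_2=\mathrm e^{2\Lambda}$. Then
$$D(\Psi_1,\Psi_2)=\Psi_1\Psi_2(1-\sinh^2\Lambda)\le\Sigma\,\mathrm e^{K_1-K_2-\Lambda^2}.$$
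Finally, $k_1<1/3$ and $k_2\ge\varrho k_1$ imply
$$K_1-K_2\le\tfrac98(k_1-k_2)\le\tfrac98\tanh(L/2)\,(k_1+k_2)\le L(K_1+K_2)\le\Lambda^2 .$$
Thus $D(\eta_1,\eta_2)<\Sigma$, contrary to (C.1). ∎

**Lemma C.2.** *Let $\nu$ be a probability measure with compact support in the open upper half-plane. Suppose that all pairs of points in its support satisfy (3.2) with a fixed $\vartheta\in(0,1)$. Put*
$$U(z)=\int\log|(z-s)(z-\bar s)|\,\mathrm d\nu(s).$$
*Let $\Gamma$ be the circle with real diameter $[x_-,x_+]$. There is an $\varepsilon>0$ such that, for $z\in\Gamma$ with $\operatorname{Re}z=px_++(1-p)x_-$,*
$$\mathrm e^{U(z)}\le\mathrm e^{-\varepsilon p(1-p)}\big(p\,\mathrm e^{U(x_+)}+(1-p)\,\mathrm e^{U(x_-)}\big).$$

*Proof.* We may assume $0<p<1$. On $\Gamma$ we have
$$|z|^2=px_+^2+(1-p)x_-^2,\qquad(\operatorname{Im}z)^2=p(1-p)(x_+-x_-)^2. \tag{C.3}$$
Hence $(s-z)(s-\bar z)=p(s-x_+)^2+(1-p)(s-x_-)^2$. Introduce the automorphism of the upper half-plane
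$$\zeta=\mathrm e^{v+\mathrm i\psi}=\sqrt{\frac p{1-p}}\;\frac{s-x_+}{s-x_-},\qquad0<\psi<\pi .$$
Since $|\zeta+1/\zeta|^2=4(\cosh^2v-\sin^2\psi)$,
$$|(z-s)(z-\bar s)|=2\sqrt{p(1-p)}\,|s-x_+|\,|s-x_-|\,(\cosh^2v-\sin^2\psi)^{1/2}. \tag{C.4}$$

In the new coordinates, (3.2) reads
$$\sinh^2\frac{v-v'}2+\sin^2\frac{\psi-\psi'}2\le\vartheta^2\sin\psi\sin\psi' .$$
Put $\eta=\vartheta\sin\psi$. As $|\eta-\eta'|\le2|\sin\frac{\psi-\psi'}2|$, Lemma C.1 applies to the pairs $(v,\eta)$.

By compactness of the support, $\sin\psi/\cosh v=2\operatorname{Im}\zeta/(1+|\zeta|^2)$ is at least a fixed positive multiple of $\sqrt{p(1-p)}$. So for some $\varepsilon>0$,
$$\frac{\cosh^2v-\sin^2\psi}{\cosh^2v-\eta^2}\le1-(1-\vartheta^2)\frac{\sin^2\psi}{\cosh^2v}\le\mathrm e^{-2\varepsilon p(1-p)}.$$
Integrating the logarithm of (C.4) and using Lemma C.1, we find
$$\mathrm e^{U(z)}\le\mathrm e^{-\varepsilon p(1-p)}\,2\sqrt{p(1-p)}\;\mathrm e^{(U(x_+)+U(x_-))/2}\cosh\Big(\int v\,\mathrm d\nu\Big).$$
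This is the assertion, because $2\int v\,\mathrm d\nu=\log\frac p{1-p}+U(x_+)-U(x_-)$. ∎

The next lemma is a version of the saddle point method.

**Lemma C.3.** *Let $\Gamma$ be the circle with diameter $[x_-,x_+]$, where $x_-<0<x_+$. Let $f_j$ be real Laurent polynomials which are positive on $\mathbb R\setminus\{0\}$. Let $N_j\to\infty$, and let $h:\mathbb C\setminus\{0\}\to[-\infty,\infty)$ be upper semicontinuous. Assume the following.*

*(i) If $z_j\to z\in\Gamma$, then $\limsup N_j^{-1}\log|f_j(z_j)|\le h(z)$.*

*(ii) Near each of $x_\pm$, the branches $g_j=N_j^{-1}\log f_j$ that are real on $\mathbb R$ are holomorphic and converge uniformly to a function $g$ with $\operatorname{Re}g=h$.*

*(iii) The maximum $M$ of $h$ on $\Gamma$ is attained only at real points, and $g'=0<g''$ at each point where it is attained.*

*Then the constant term of $f_j$ is positive for all large $j$.*

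*Proof.* For each maximum point $x$, the function $g_j$ has a real critical point $x_j\to x$. Move the corresponding endpoint of the diameter to $x_j$. This gives circles $\Gamma_j\to\Gamma$, and the constant term is $(2\pi\mathrm i)^{-1}\oint_{\Gamma_j}f_j\,\mathrm dz/z$.

Near $x_j$, parametrize $\Gamma_j$ by $y=\operatorname{Im}z$. Uniformly in $j$,
$$g_j(z)=g_j(x_j)-\tfrac12g_j''(x_j)y^2+O(|y|^3).$$
Fix a small $y_0>0$. The substitution $y=t/\sqrt{N_j}$ and dominated convergence show that the arc $|y|\le y_0$ contributes
$$\frac{f_j(x_j)}{|x|\sqrt{2\pi N_jg''(x)}}\,(1+o(1)).$$
The sign is positive at either endpoint, since $\Gamma_j$ runs upward at its positive real point and downward at its negative one. Also $f_j(x_j)=\mathrm e^{N_j(M+o(1))}$.

By (i), (iii) and compactness, the rest of $\Gamma_j$ contributes $O(\mathrm e^{N_jM'})$ for some $M'<M$. The positive contributions therefore dominate. ∎

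*Proof of Proposition 3.6.* Write $\sigma_j=\xi_j+\mathrm i\eta_j$, and put
$$X=\sum_j\xi_j,\qquad V=\sum_j(\eta_j^2-\xi_j^2).$$

**(a)** By (3.2), $|\xi_i-\xi_j|\le\vartheta(\eta_i+\eta_j)$. So the intervals $[\xi_j-\vartheta\eta_j,\,\xi_j+\vartheta\eta_j]$ meet pairwise and have a common point $\xi_*$. Then
$$\sum_j\xi_j^2-\frac{X^2}d\le\sum_j(\xi_j-\xi_*)^2\le\vartheta^2\sum_j\eta_j^2,$$
and hence
$$V\ge(1-\vartheta^2)\sum_j\eta_j^2-\frac{X^2}d. \tag{C.5}$$
Thus $[t^2]P=V+2X^2\ge0$.

**(b)** Suppose the assertion is false. Then there is a sequence of such polynomials with $d\to\infty$, and of indices $1\le k\le d-1$, for which $[t^{2k}]P\le0$. We suppress the sequence index and pass to subsequences when needed.

Condition (3.2) is preserved by $\sigma\mapsto1/\bar\sigma$, by $\sigma\mapsto-\bar\sigma$, and by positive scaling. The first map reverses the coefficients of $P$, up to a positive factor. The other two preserve the signs of the even coefficients. We may therefore assume
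$$k\le d/2,\qquad X\ge0,\qquad\max_j\eta_j=1 .$$

Some $\xi_j$ is negative, since otherwise all even coefficients would be positive. As $X\ge0$, both signs occur. Condition (3.2) now gives $|\xi_j|\le2$ and $1/6\le\eta_j\le1$ for all $j$. Let $k/d\to\chi\in[0,1/2]$.

*The case $\chi=0$.* Define $\varrho>0$ by $2X\varrho+d\varrho^2=k$. Then $\varrho\to0$. For small $|t|$,
$$\log P(t)=2Xt+Vt^2+O(d|t|^3).$$
Consequently,
$$\frac1k\log P(\varrho z)\longrightarrow\beta_1z+\beta_2z^2$$
locally uniformly on $\mathbb C$, where $\beta_1=\lim2X\varrho/k\in[0,1]$ and $\beta_2=(1-\beta_1)\lim V/d$.

If $\beta_1<1$, then $X/d=\varrho\,(X\varrho/k)/(d\varrho^2/k)\to0$, and (C.5) gives $\beta_2>0$. So $\beta_1$ and $\beta_2$ are nonnegative and not both zero.

If $k$ is constant along a subsequence, then
$$\varrho^{2k}[t^{2k}]P\longrightarrow[z^{2k}]\,\mathrm e^{k(\beta_1z+\beta_2z^2)}>0,$$
a contradiction.

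If $k\to\infty$, apply Lemma C.3 with $f=P(\varrho z)/z^{2k}$, $N=k$ and
$$h(z)=\operatorname{Re}(\beta_1z+\beta_2z^2)-2\log|z| .$$
Take the circle $|z|=r$, where $\beta_1r+2\beta_2r^2=2$. On this circle, $h$ is maximal only at $r$ if $\beta_1>0$, and only at $\pm r$ if $\beta_1=0$. At these points $g'=0$ and $g''=2\beta_2+2/r^2>0$. The lemma gives $[t^{2k}]P>0$, again a contradiction.

*The case $\chi>0$.* The zeros $-1/\sigma_j$ of $P$ lie in a fixed compact subset of the open upper half-plane. Let $\nu$ be a weak limit of their normalized counting measures. Each point of its support is a limit of zeros, so $\nu$ satisfies the hypothesis of Lemma C.2. Put
$$f(z)=\frac{P(z)}{z^{2k}\prod_j|\sigma_j|^2},\qquad N=d,\qquad h(z)=U(z)-2\chi\log|z| .$$

Condition (i) of Lemma C.3 follows from weak convergence, after truncating the logarithmic kernel from below. Condition (ii) holds at every nonzero real point, because the zeros stay away from $\mathbb R$. It remains to choose $\Gamma$ and check (iii).

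Since $0<\chi<1$, the function $h$ tends to $+\infty$ at $0$ and at $\pm\infty$. Let $x_-$ and $x_+$ minimize it on the negative and the positive half-axis. Let $\Gamma$ have diameter $[x_-,x_+]$, and put $M=\max\{h(x_-),h(x_+)\}$. By concavity of $t^\chi$ and (C.3), for $z\in\Gamma$ we have
$$p\,\mathrm e^{U(x_+)}+(1-p)\,\mathrm e^{U(x_-)}\le\mathrm e^M\big(p|x_+|^{2\chi}+(1-p)|x_-|^{2\chi}\big)\le\mathrm e^M|z|^{2\chi}.$$
Lemma C.2 and (C.3) thus give an $\varepsilon'>0$ with
$$h(z)\le M-\varepsilon'(\operatorname{Im}z)^2,\qquad z\in\Gamma .$$

So the maximum of $h$ on $\Gamma$ is attained only at real points. At such a point $x$ we have $g'(x)=0$, by the choice of $x_\pm$. Along $\Gamma$,
$$h(z)=M-\tfrac12g''(x)(\operatorname{Im}z)^2+O(|\operatorname{Im}z|^3),$$
and therefore $g''(x)\ge2\varepsilon'>0$. This verifies (iii). Lemma C.3 gives $[t^{2k}]P>0$ for large $d$, and this contradiction completes the proof. ∎
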